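# The Price of Dimension in Sample-Efficient Low-Precision Training: Tight Bounds for Elementwise and Block Optimizers on Quadratics

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and De Sa showed that SGD with logarithmic quantization can reach objective gap $\varepsilon$ with $\log_2(R\sigma/\varepsilon)+\log_2\log_2(1+\sigma_1/\sigma)+O(1)$ bits per weight. Here $R$ bounds the norm of the optimum, and $\sigma,\sigma_1$ bound the gradient noise in $\ell_2$ and $\ell_1$. The second term can be as large as $\log\log d$ in dimension $d$. We ask whether another number format, or another optimizer, can do better. We study online isotropic quadratics with curvature $\mu$ at small $\varepsilon$, and require the whole learning curve to stay within a factor $K$ of the guarantee for full-precision SGD. Under these conditions, no elementwise optimizer can save more than $O(\log 2K)$ bits, whatever its rounding rule, buffers or schedule. We then let blocks of $g$ weights pool their state. If $K>1$, $g/K$ is not an integer and $\sigma_1\ge\sqrt g\,\sigma$, the optimal number of bits per weight is

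$$\frac12\log_2\frac{\mu R^2}{\varepsilon}+\frac{\lceil g/K\rceil}{2g}\log_2\frac{\sigma^2}{\mu\varepsilon}+\frac1g\log_2\log_2\Big(1+\frac{\sigma_1}{\sigma}\Big)$$

up to an additive constant depending only on $g$ and $K$. The lower bounds come from a transport inequality for martingales computed by finite-state machines.

## 1 Introduction

The memory used in training is governed by the number of bits kept for each weight. Li and De Sa (2019) analyzed low-precision SGD (LP-SGD), which rounds every iterate at random to a fixed grid. For small $\varepsilon$, they found that

$$\log_2\frac{R\sigma_1}{\varepsilon}+O(1)\qquad\text{and}\qquad \log_2\frac{R\sigma}{\varepsilon}+\log_2\log_2\Big(1+\frac{\sigma_1}{\sigma}\Big)+O(1) \tag{1}$$

bits suffice with linear and logarithmic quantization, respectively. Neither expression mentions $d$, but $\sigma_1/\sigma$ equals $\sqrt d$ when the noise is spread evenly. The second bound then grows like $\log\log d$.

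These are guarantees for one algorithm, and there is much that one could change. The grid could be redesigned, the rounding could be biased, some bits could go to a momentum or compensation buffer, and the format could vary with time. In this paper we determine how much all such changes can gain on isotropic quadratics, provided that the optimizer remains sample-efficient throughout training.

Our answers involve three quantities:

$$B_0=\frac12\log_2\frac{\mu R^2}{\varepsilon},\qquad B_1=\frac12\log_2\frac{\sigma^2}{\mu\varepsilon},\qquad D=\log_2\log_2\Big(1+\frac{\sigma_1}{\sigma}\Big).$$

Informally, $B_0$ bits hold the significant digits of a weight, $B_1$ bits accumulate updates too small to change those digits, and $D$ bits hold an exponent. The second bound in (1) is $B_0+B_1+D+O(1)$.

**Table 1:** Optimal bits of state per weight on isotropic quadratics, for small $\varepsilon$ and learning curves within a factor $K$ of the full-precision guarantee. Entries are exact up to an additive constant that depends at most on $g$ and $K$.

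| Optimizers | Conditions | Bits per weight | Attained by |
|---|---|---|---|
| Elementwise | $\lVert w^*\rVert_\infty\le R$, $K=2$ | $\log_2(R\sigma_1/\varepsilon)$ | LP-SGD, linear grid |
| Elementwise | $\lVert w^*\rVert_2\le R$, $K=2$ | $B_0+B_1+D$ | LP-SGD, logarithmic grid |
| Blocks of size $g$ | $\lVert w^*\rVert_2\le R$, $K>1$, $g/K\notin\mathbb Z$, $\sigma_1\ge\sqrt g\sigma$ | $B_0+\frac{\lceil g/K\rceil}{g}B_1+\frac1gD$ | Algorithm 2 |

In the setting of Table 1, our contributions are as follows.

- We prove that both bounds in (1) are optimal among all elementwise optimizers, up to $O(\log 2K)$ bits. In particular, the $\log\log d$ term must be paid on top of the full $\log_2(R\sigma/\varepsilon)$.
- We determine what a block of weights can share. It needs one exponent and $\lceil g/K\rceil$ accumulators, and no joint encoding beats this by more than a constant number of bits per weight.
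- We give a matching block floating-point algorithm. It does not need to know how the weights or the noise are distributed over the coordinates.

## 2 Related Work

The first group of related results concerns particular low-precision algorithms. Li et al. (2017) and Li and De Sa (2019) give upper bounds for LP-SGD. Yang et al. (2019) show on a one-dimensional quadratic that its noise floor is proportional to the spacing of a uniform grid. Kim and Park (2026) show that the second-order rounding term in the bound of Li and De Sa is attained by stochastically rounded gradient descent over long horizons. Wang and Mahoney (2026) study the mantissa bits needed by SGD with stochastic rounding. Each of these fixes the update rule. Lower bounds for arbitrary optimizers are known when the *gradient* is quantized (Mayekar and Tyagi, 2020; Kim, 2026), but there the optimizer's memory is unrestricted.

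The second group concerns estimation with finite memory; see Berg et al. (2023) for a survey. Leighton and Rivest (1986) prove that a time-invariant machine with $S$ states estimates a coin's bias with squared error $\Omega(1/S)$. This is an ancestor of the first row of Table 1, but it excludes step-size schedules, and time-varying rules can be much stronger (Cover, 1969). For time-varying machines, Braverman et al. (2020) prove that aggregating $n$ coin flips takes $\Omega(\log n)$ bits per coin. Braverman et al. (2021) identify the biases for which polynomially many states are needed.

The closest work is Wu et al. (2026). They determine, up to constant factors, the risk of streaming Gaussian mean estimation with one pooled memory and a known final time. Their algorithm reuses accumulators across coordinates, an idea we borrow. Their lower bound determines the working memory up to a constant *factor* in bits, which cannot resolve the additive terms in (1). Their criterion also differs from ours, because only the last output is scored. In one dimension they reach error $O(1/n)$ with $O(\sqrt n)$ states, so the accumulator is free. On our class, an accurate learning curve requires order $n$ states for the corresponding parameters.

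Our main inequality is a discrete relative of the occupation estimates of Alexandrov and Krylov (Krylov, 1980). Proving determinant inequalities by transport is an established technique; see, for example, Serre (2018). Following the expected output through the states of a machine is standard for the coin problem, and the scalar case of our inequality is close in spirit to those width bounds. We need a version that detects the exact rank of the increments and loses only a constant number of bits per coordinate. Shared exponents are also well known (Köster et al., 2017).

## 3 Bounds for Elementwise Optimizers

At step $t$ the optimizer receives the gradient, at $w_{t-1}$, of

$$\tilde f_t(w)=\frac\mu2\|w-X_t\|_2^2,$$

where $X_1,X_2,\dots\in\mathbb R^d$ are independent copies of a random vector $X$. The objective $f=\mathbf E\tilde f_t$ is minimized at $w^*=\mathbf EX$, and $f(w)-f(w^*)=\frac\mu2\|w-w^*\|_2^2$.

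**Assumption 1.** *The gradient noise satisfies $\mathbf E\|\nabla\tilde f_t(w^*)\|_2^2\le\sigma^2$ and $\mathbf E\|\nabla\tilde f_t(w^*)\|_1\le\sigma_1$, where $\sigma\le\sigma_1\le\sqrt d\,\sigma$.*

We write $\mathcal Q_2$ for the problems that satisfy Assumption 1 and $\|w^*\|_2\le R$. We write $\mathcal Q_\infty$ for those that satisfy it with $\|w^*\|_\infty\le R$. These are online problems meeting the four assumptions of Li and De Sa, with $L=\mu$ and $L_1=\mu\sqrt d$. Lower bounds for them carry over to every larger class.

**Definition 1.** *A block optimizer with block size $g$ and $b$ bits per weight partitions the coordinates into $d/g$ blocks of size $g$. Each block has at most $2^{gb}$ states. All blocks know the time $t$ and a random seed that is independent of the data. Given these, the initial state of a block is fixed, its weights are a function of its state, and its next state is a function of its state and its own $g$ gradient coordinates. The optimizer is elementwise if $g=1$.*

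The functions are arbitrary measurable maps. They may differ between blocks and depend on all parameters of the class. Thus elementwise optimizers include Adam, error feedback and compensated summation, with every buffer counted in $b$. The definition excludes data-dependent quantities shared between different blocks, such as a global gradient norm.

Full-precision SGD with step size $1/(\mu t)$ computes the sample mean, so its expected gap is at most $\sigma^2/(2\mu t)$. We use this curve as the benchmark.

**Definition 2.** *An optimizer is $(K,\varepsilon)$-accurate on a class if, on every problem in the class,*

$$\mathbf E[f(w_t)-f(w^*)]\le\frac{K\sigma^2}{2\mu t}\qquad\text{for all }1\le t\le n:=\Big\lceil\frac{K\sigma^2}{2\mu\varepsilon}\Big\rceil .$$

Such an optimizer reaches gap $\varepsilon$ at time $n$. Throughout, $C$ denotes a universal constant that may change from line to line.

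**Theorem 1.** *Let $K\ge1$ and $\varepsilon\le(4K)^{-40}\min\{\mu R^2,\sigma^2/\mu\}$. An elementwise optimizer that is $(K,\varepsilon)$-accurate on $\mathcal Q_2$ has*

$$b\ge\log_2\frac{R\sigma}{\varepsilon}+D-C\log_2(2K).$$

*One that is $(K,\varepsilon)$-accurate on $\mathcal Q_\infty$ has*

$$b\ge\log_2\frac{R\sigma_1}{\varepsilon}-C\log_2(2K).$$

*The same conclusions hold if accuracy is replaced by the following condition: $T=K\sigma^2/(2\mu\varepsilon)$ is an integer, and a uniformly random iterate from $w_1,\dots,w_T$ has expected gap at most $\varepsilon$ on every problem in the class.*

The last sentence covers the random-iterate output that Li and De Sa analyze. They state (1) in the limit of vanishing step size and infinite time, where Theorem 1 gives no information because $K\to\infty$. However, their formats attain the same bit counts with $K=2$.

**Theorem 2.** *Let $\varepsilon\le\min\{\mu R^2,\sigma_1^2/(\mu d)\}$. LP-SGD with step size $1/(\mu t)$ is $(2,\varepsilon)$-accurate on $\mathcal Q_2$ with a logarithmic grid and $b\le\log_2(R\sigma/\varepsilon)+D+C$. It is $(2,\varepsilon)$-accurate on $\mathcal Q_\infty$ with a linear grid and $b\le\log_2(R\sigma_1/\varepsilon)+C$.*

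Theorem 2 is a routine consequence of their variance bounds. Up to constants, the condition $\varepsilon\le\sigma_1^2/(\mu d)$ says that the second-order rounding term in their analysis is at most $\varepsilon$.

The lower bound rests on the following lemma, which we state for any block size. It says that an accurate learner has many states whose outputs are almost the same. These states are its accumulators.

**Lemma 1.** *Let $K\ge1$, $0<\eta\le1/(2K)$ and $k=\lceil g(1/K-\eta)\rceil$. Let $0<r\le\eta$ and $r\sqrt n\ge\eta^{-7}$. Draw $\theta\in[-r,r]^g$ from the density $\prod_jr^{-1}\cos^2(\pi\theta_j/2r)$. Given $\theta$, let $\xi_1,\dots,\xi_n\in\{\pm1\}^g$ have independent entries with $\mathbf E\xi_t=\theta$.*

*Consider a finite-state machine with states $M_t=\varphi_t(M_{t-1},\xi_t)$ and outputs $y_t=\psi_t(M_t)\in\mathbb R^g$. Here $M_0,\varphi_t,\psi_t$ may depend on a seed independent of $(\theta,\xi)$. Suppose that*

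$$\mathbf E\|y_n-\theta\|_2^2\le\frac{Kg}{n},\qquad\frac1n\sum_{t=1}^{n-1}t\,\mathbf E\|y_t-\theta\|_2^2\le Kg. \tag{2}$$

*Then, for $\rho=\eta^{-15}\sqrt{g/n}$ and an independent uniform $t\in\{0,\dots,n-1\}$,*

$$\mathbf E\,\#\{m:\|\psi_t(m)-\theta\|_2\le\rho\}\ \ge\ \eta^{27g}\,n^{k/2}.$$

For $g=1$, the lemma places about $\sqrt n$ states in a typical interval whose length is the statistical error. A state has only one output at a given time, so distant intervals cannot share states. We apply this at every magnitude a weight might have. If $N$ weights carry all of the signal and noise, each has magnitude about $R/\sqrt N$. Assumption 1 permits any $N\le\sigma_1^2/\sigma^2$, which gives about $\log(1+\sigma_1/\sigma)$ separate scales. The three counts multiply, so $B_0$, $B_1$ and $D$ add.

## 4 Bounds for Block Optimizers

Weights in a block can share an exponent, and they can take turns using accumulators. The next two theorems show that these are the only savings available on $\mathcal Q_2$, up to a constant number of bits per weight.

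**Theorem 3.** *Let $K\ge1$, $0<\eta\le1/(2K)$, $\sigma_1\ge\sqrt g\,\sigma$ and $\varepsilon\le\eta^{40}\min\{\mu R^2,\sigma^2/\mu\}$. Every optimizer with block size $g$ that is $(K,\varepsilon)$-accurate on $\mathcal Q_2$ has*

$$b\ \ge\ B_0+\frac{\lceil g(1/K-\eta)\rceil}{g}B_1+\frac Dg-C\log_2\frac1\eta .$$

**Theorem 4.** *Let $K>1$, $0<\eta\le\min\{1/(2K),\,1-1/K\}$ and $\varepsilon\le\frac14\min\{\mu R^2,\sigma_1^2/(\mu d)\}$. For every $g$ dividing $d$, Algorithm 2 is $(K,\varepsilon)$-accurate on $\mathcal Q_2$ and has*

$$b\ \le\ B_0+\frac{\lceil g(1/K+\eta)\rceil}{g}B_1+\frac Dg+C\log_2\frac1\eta .$$

If $g/K$ is not an integer, both ceilings equal $\lceil g/K\rceil$ for small enough $\eta$. This gives the last row of Table 1.

**Corollary 1.** *Fix $K>1$ and $g$ with $g/K\notin\mathbb Z$. There is $c_{g,K}>0$ such that the following holds whenever $g$ divides $d$, $\sigma_1\ge\sqrt g\,\sigma$ and $\varepsilon\le c_{g,K}\min\{\mu R^2,\sigma_1^2/(\mu d)\}$. The least number of bits per weight of a $(K,\varepsilon)$-accurate optimizer on $\mathcal Q_2$ with block size $g$ is*

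$$B_0+\frac{\lceil g/K\rceil}{g}B_1+\frac Dg+O_{g,K}(1).$$

The accumulator cost is therefore a staircase in $K$. For pairs of weights, any fixed $K\in(1,2)$ requires $B_0+B_1+D/2$ bits, while any fixed $K>2$ requires $B_0+B_1/2+D/2$, up to constants. In the first range, pooling saves on the exponent only.

The theorems also say when the bit count can be independent of dimension. Take $\sigma_1=\sqrt d\,\sigma$, and fix $K>1$, $R,\sigma,\mu$ and a sufficiently small $\varepsilon$. Then $b$ can stay bounded as $d\to\infty$ if and only if $g=\Omega(\log\log d)$.

## 5 Conclusion

On isotropic quadratics at small $\varepsilon$, the bounds of Li and De Sa cannot be improved by more than a constant number of bits by any elementwise optimizer whose learning curve is within a constant factor of the full-precision guarantee. Block optimizers can improve them, by the amount given in Corollary 1.

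Our additive constants are large, so the results describe scaling and do not decide between formats such as 8 and 16 bits. The upper bounds are proved only for isotropic quadratics. We have not determined the best coefficient of $\log K$ in Theorem 1, or the exact behavior when $g/K$ is an integer.

## A Algorithms

Dividing the loss by $\mu$ replaces $(\sigma,\sigma_1,\varepsilon)$ by $(\sigma,\sigma_1,\varepsilon)/\mu$ and leaves all our statements unchanged. We therefore take $\mu=1$ in both appendices. Norms without a subscript are Euclidean.

Randomized rounding sends a number to one of its two neighboring grid points without bias. If the local spacing is $h$, its variance at $u$ is at most $h^2/4$. The variance is also at most $h|u-z|$ for every grid point $z$, which is the observation underlying the analysis of Li and De Sa.

**Algorithm 1 (LP-SGD).** Let $c$ be a small universal constant and $\delta=c\varepsilon/\sigma_1$. Let $\zeta=c\varepsilon/(R\sigma)$ for $\mathcal Q_2$ and $\zeta=0$ for $\mathcal Q_\infty$. The grid consists of the points $\pm z_i$, where $z_0=0$ and $z_{i+1}=z_i+\delta+\zeta z_i$, up to the first $z_i\ge R$. Start at $w_0=0$. At step $t$, clip $w_{t-1}-\nabla\tilde f_t(w_{t-1})/t$ to the range of the grid and round each coordinate at random.

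**Algorithm 2 (block floating point with shared accumulators).**

*Format.* Let $\gamma=c\eta^7$ for a small universal constant $c$. Obtain $\zeta_0$, $\zeta_1$ and $\delta/R$ by rounding

$$\frac{\gamma\sqrt\varepsilon}{R},\qquad\frac{\gamma\varepsilon}{R\sigma},\qquad\frac{\gamma\varepsilon}{R\sigma_1}$$

down to powers of two. The admissible scales are $R,R/2,R/4,\dots,x_{\min}$, where $x_{\min}=\delta/\zeta_0$. The hypotheses of Theorem 4 give $\zeta_1\le\zeta_0\le1$ and $x_{\min}\le2R\sqrt\varepsilon/\sigma_1\le R/\sqrt d$.

*Schedule.* Let $q=1/K+\eta$. Every coordinate is active during a warm-up of $t_0=\lceil32/\eta^2\rceil$ steps. After that, epoch $i$ occupies the steps $(t_i,t_{i+1}]$ and has length $\ell_i=\lceil\eta t_i/8\rceil$. Within it, coordinate $j\in\{0,\dots,g-1\}$ of each block is active at the positions

$$j\lfloor q\ell_i\rfloor,\ \dots,\ (j+1)\lfloor q\ell_i\rfloor-1\pmod{\ell_i}.$$

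This is McNaughton's (1959) wrap-around rule. Let $\nu_{t,j}$ be the number of active steps of coordinate $j$ up to time $t$. It depends only on the schedule.

*Update.* Start at $w_0=0$. At step $t$, each block $G$ does the following.

1. For active $j$, let $u_{t,j}$ be $w_{t-1,j}-\nabla_j\tilde f_t(w_{t-1})/\nu_{t,j}$, clipped to $[-R,R]$. For inactive $j$, let $u_{t,j}=w_{t-1,j}$.
2. Let $x=x_{t,G}$ be the least admissible scale with $gx^2\ge\|u_{t,G}\|^2$.
3. If $j$ is active and $t>t_0$, round $u_{t,j}$ at random to a multiple of $h=\max\{\zeta_1x,\delta\}$. We call this *fine* rounding. Round every other coordinate at random to a multiple of $\zeta_0x$. We call this *coarse* rounding.
4. Store $x$ and the rounded vector $w_{t,G}$.

Every spacing is a multiple of $\delta$ and divides $R$. Hence all iterates lie in $\delta\mathbb Z^d\cap[-R,R]^d$.

## B Proofs

We first prove the transport inequality and deduce Lemma 1. We then prove the lower bounds, followed by the upper bounds.

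### B.1 A transport inequality

Consider the machine of Lemma 1 with the seed and $\theta\in[-\frac12,\frac12]^g$ fixed. Define

$$p_t(m)=\Pr(M_t=m),\qquad N_t(m)=\mathbf E[y_n\mid M_t=m].$$

By the Markov property, $N_t(M_t)$ is the Doob martingale of $y_n$. Reveal the entries of $\xi_t$ one at a time. A mean-zero function of the single bit $\xi_{t,j}$ is a multiple of $\xi_{t,j}-\theta_j$, so

$$N_t(M_t)-N_{t-1}(M_{t-1})=\sum_{j=1}^g(\xi_{t,j}-\theta_j)\,a_{t,j}, \tag{3}$$

where $a_{t,j}\in\mathbb R^g$ is a function of $M_{t-1},\xi_{t,1},\dots,\xi_{t,j-1}$. Let $A_t$ be the matrix with rows $a_{t,j}$. Write $s_k(\cdot)$ for the $k$-th largest singular value, and let $\operatorname{Var}y_n=\mathbf E\|y_n-\mathbf Ey_n\|^2$.

**Lemma 2.** *For every $1\le k\le g$,*

$$\sum_{t=1}^n\mathbf E\big[s_k(A_t)\,p_{t-1}(M_{t-1})^{1/k}\big]\le\frac7k\,16^{g/k}\sqrt{g\operatorname{Var}y_n}.$$

*Proof.* Let $U$ be uniform on $[-\frac12,\frac12]^g$. Define the potential

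$$\Psi_t=\sup\mathbf E\langle N_t(M),U\rangle,$$

where the supremum is over couplings of $U$ with $M\sim p_t$. Then $\Psi_0=0$, and Cauchy–Schwarz gives $\Psi_n\le\sqrt{g\operatorname{Var}y_n/12}$. We bound each increment of $\Psi$ from below.

*Extending a coupling.* Take any coupling $(M,U)$ for time $t-1$. We construct $\xi\in\{\pm1\}^g$ one entry at a time. Condition on values of $M,\xi_1,\dots,\xi_{j-1}$ that have positive probability. This fixes $a_j=a_{t,j}$, and the conditional law of $U$ is absolutely continuous.

If $a_j\ne0$, choose $c_j$ so that $\langle a_j,U\rangle>c_j$ has conditional probability $(1+\theta_j)/2$. Set $\xi_j=1$ on this event and $\xi_j=-1$ otherwise. If $a_j=0$, set $c_j=0$ and draw $\xi_j$ independently with mean $\theta_j$.

The pair $(M,\xi)$ has the law of $(M_{t-1},\xi_t)$. So $M'=\varphi_t(M,\xi)$ and $U$ form a coupling for time $t$. Since $c_j$ is determined before $\xi_j$, we have $\mathbf E[(\xi_j-\theta_j)c_j]=0$. Therefore (3) gives

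$$\mathbf E\langle N_t(M')-N_{t-1}(M),U\rangle=\sum_j\mathbf E\big[(\xi_j-\theta_j)(\langle a_j,U\rangle-c_j)\big]\ge\frac12\,\mathbf E\|A_tU-c\|_1. \tag{4}$$

The inequality holds because the two factors have the same sign and $|\xi_j-\theta_j|\ge\frac12$.

*A small-ball estimate.* Fix a matrix $A$ with $s=s_k(A)>0$ and a vector $c$. By Cauchy–Binet, the squares of the $k\times k$ minors of $A$ sum to at least $s^{2k}$. There are at most $4^g$ such minors, so one has absolute value at least $2^{-g}s^k$.

Keep only the rows of this minor, and condition on the coordinates of $U$ outside its columns. The $k$-dimensional $\ell_1$ ball of radius $v$ has volume $(2v)^k/k!$. Hence

$$\Pr(\|AU-c\|_1\le v)\le2^g\Big(\frac{2ev}{ks}\Big)^k. \tag{5}$$

*Combining the two.* Fix a value of $(M,\xi)$, and write $p=p_{t-1}(M)$. This event has probability at least $4^{-g}p$, and it fixes $A_t$ and $c$. Put

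$$v=\frac{k\,s_k(A_t)}{2e}\,(16^{-g}p)^{1/k}.$$

If $v>0$, the right side of (5) is $8^{-g}p$, which is at most half the probability of the event. So the conditional expectation of $\|A_tU-c\|_1$ is at least $v/2$. This also holds trivially if $v=0$. Substituting in (4) and taking the supremum over the initial coupling,

$$\Psi_t-\Psi_{t-1}\ge\frac{k}{8e}\,16^{-g/k}\,\mathbf E\big[s_k(A_t)\,p_{t-1}(M_{t-1})^{1/k}\big].$$

Sum over $t$ and use $8e/\sqrt{12}<7$. ∎

### B.2 Proof of Lemma 1

The objects of Section B.1 are defined conditionally on $\theta$ and the seed. Expectations now average over these as well. Let $t$ be uniform on $\{0,\dots,n-1\}$, and put $A=nA_{t+1}$ and $p=p_t(M_t)$. We use $\eta\le\frac12$ and $g/k\le2K\le1/\eta$ repeatedly.

*Step 1: the trace and norm of $A$.* Fix the seed and let $F(\theta)=\mathbf E[y_n\mid\theta]$, which is a polynomial in $\theta$. The score for $\theta_j$ is $\sum_{i=1}^n(\xi_{i,j}-\theta_j)/(1-\theta_j^2)$. The terms in (3) are orthogonal martingale differences, so

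$$\operatorname{div}F(\theta)=\sum_{i=1}^n\mathbf E[\operatorname{tr}A_i\mid\theta].$$

We integrate by parts as in the van Trees inequality (Gill and Levit, 1995). The prior density vanishes on the boundary, and its score $S$ satisfies $\mathbf E\|S\|^2=\pi^2g/r^2$. By (2),

$$\mathbf E\operatorname{tr}A=g-\mathbf E\langle y_n-\theta,S\rangle\ge g\Big(1-\frac{\pi\sqrt K}{r\sqrt n}\Big)\ge g\Big(1-\frac\eta8\Big). \tag{6}$$

Orthogonality in (3) also shows that the conditional variance of $y_n$ is at least $(1-r^2)$ times the conditional expectation of $\sum_i\|A_i\|_F^2$. Hence

$$\mathbf E\|A\|_F^2\le\frac{Kg}{1-r^2}. \tag{7}$$

*Step 2: $A$ often has rank at least $k$.* The trace is at most the sum of the singular values, so

$$\operatorname{tr}A\le\sqrt{k-1}\,\|A\|_F+g\,s_k(A).$$

We have $(k-1)K/g\le1-\eta$ and $r^2\le\eta/2$. Then (6) and (7) give

$$\mathbf Es_k(A)\ge1-\frac\eta8-\sqrt{\frac{1-\eta}{1-\eta/2}}\ge\frac\eta8,\qquad\mathbf Es_k(A)^2\le\frac{Kg}{k(1-r^2)}\le\eta^{-2}.$$

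By Cauchy–Schwarz, every event $E$ with $\Pr(E)\le\eta^4/256$ satisfies

$$\mathbf E[s_k(A)\mathbf 1_{E^c}]\ge\frac{\eta}{16}. \tag{8}$$

*Step 3: few nearby states would make the current state likely.* Let $\beta=\eta^{14}$, and let $W$ be the expected count in the statement of the lemma. Since $n\ge1/\beta$, we have $\Pr(t<\beta n)\le2\beta$. By (2) and Markov's inequality,

$$\Pr\big(t\ge\beta n,\ \|y_t-\theta\|>\rho\big)\le\frac{Kg}{\beta n\rho^2}\le\beta.$$

In particular, $W>0$. Summing over the states whose output is within $\rho$ of $\theta$ gives

$$\Pr\big(\|y_t-\theta\|\le\rho,\ p<\beta/W\big)\le\beta.$$

So the event $E=\{p<\beta/W\}$ has probability at most $4\beta\le\eta^4/256$.

*Step 4: conclusion.* Average Lemma 2 over $\theta$ and the seed, and use (2) and (8):

$$\frac\eta{16}\Big(\frac\beta W\Big)^{1/k}\le\mathbf E\big[s_k(A)p^{1/k}\big]\le\frac{7g}{k}\,16^{g/k}\sqrt{\frac Kn}\le\frac{5\eta^{-3/2}\,16^{g/k}}{\sqrt n}.$$

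Thus $W\ge\beta\,16^{-g}(\eta^{5/2}/80)^k\,n^{k/2}\ge\eta^{27g}n^{k/2}$. ∎

### B.3 Proof of Theorem 3

Let $n$ be the horizon in Definition 2 and let $k=\lceil g(1/K-\eta)\rceil$. Put

$$\lambda=\frac{3\sigma}{R},\qquad r=\min\Big\{\eta,\frac1{2\lambda}\Big\},\qquad J=1+\Big\lfloor\log_2\frac{\sigma_1}{\sigma\sqrt g}\Big\rfloor.$$

The only bound on the size of $n$ that we use is $n\ge\sigma^2/(4\varepsilon)$. It gives

$$\sqrt n\ge2^{B_1}/2,\qquad\sqrt n/\lambda\ge2^{B_0}/6. \tag{9}$$

Since $2^{B_0},2^{B_1}\ge\eta^{-20}$, we have $r\sqrt n\ge\eta^{-7}$ and $\lambda\rho\le\sqrt g/4$, where $\rho$ is as in Lemma 1.

*The hard problems.* Draw $i$ uniformly from $\{0,\dots,J-1\}$, and set

$$N=4^i,\qquad x=\frac{R}{3\sqrt{Ng}},\qquad\tau=\lambda x=\frac{\sigma}{\sqrt{Ng}}.$$

Draw $c$ uniformly from $[x,2x]^g$, and independently draw $\theta$ as in Lemma 1. Choose $N$ blocks uniformly at random and call them *live*. This is possible because $Ng\le\sigma_1^2/\sigma^2\le d$. On each live block let $X=c+\tau\xi$, with an independent copy of $\xi$ for each block. On the other blocks let $X=0$.

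Every live coordinate of $w^*$ lies in $[x/2,5x/2]$, so $\|w^*\|\le5R/6$. The noise has second moment at most $Ng\tau^2=\sigma^2$, and expected $\ell_1$ norm at most $Ng\tau=\sigma\sqrt{Ng}\le\sigma_1$. Every such problem therefore belongs to $\mathcal Q_2$.

*Reduction to one block.* The gradient on a block involves only that block's weights and data. So the evolution of a live block does not depend on which other blocks are live. Let $G$ be a uniformly random block, run on the data $c+\tau\xi_t$, and put $y_t=(w_{t,G}-c)/\tau$. Averaging the accuracy guarantee over the choice of live blocks gives, conditionally on $(i,c,\theta)$,

$$\mathbf E\|y_t-\theta\|^2\le\frac{K\sigma^2}{N\tau^2t}=\frac{Kg}{t}\qquad(1\le t\le n).$$

This is a machine as in Lemma 1, whose seed consists of $(G,i,c)$ and the optimizer's seed. It satisfies (2).

*Counting states.* Fix $t$, $G$, the optimizer's seed, $\theta$ and one state. These determine the decoded weights $w\in\mathbb R^g$, independently of $(i,c)$. The state is counted in Lemma 1 exactly when

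$$\|w-c-\tau\theta\|\le\lambda x\rho.$$

This forces $\|w\|/(x\sqrt g)\in[\frac14,\frac{11}4]$, which is possible for at most four values of $i$. For each of them, the probability over $c$ is at most the volume of a ball of radius $\lambda\rho$. A ball of radius $a$ in $\mathbb R^g$ has volume at most $(5a/\sqrt g)^g$. Lemma 1 therefore gives

$$\eta^{27g}n^{k/2}\le2^{gb}\cdot\frac4J\Big(\frac{5\lambda\eta^{-15}}{\sqrt n}\Big)^g.$$

Finally, $\log_2(1+\sigma_1/\sigma)\le J+1+\frac12\log_2g\le2^gJ$, so $\log_2J\ge D-g$. Taking logarithms and using (9) proves the theorem. ∎

### B.4 Proof of Theorem 1

For $\mathcal Q_2$, apply Theorem 3 with $g=1$ and $\eta=1/(2K)$. Then $k=1$, and $B_0+B_1=\log_2(R\sigma/\varepsilon)$.

For $\mathcal Q_\infty$, use the same reduction with $N=\lfloor\sigma_1^2/\sigma^2\rfloor$ live coordinates and $\tau=\sigma/\sqrt N$. Draw $c$ uniformly from $[-R/2,R/2]$, and take $r=\min\{\eta,R/(2\tau)\}$. These problems belong to $\mathcal Q_\infty$, and again $n\ge\sigma^2/(4\varepsilon)$ implies $r\sqrt n\ge\eta^{-7}$. Each state is counted with probability at most $2\tau\rho/R$. By Lemma 1,

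$$2^b\ge\eta^{42}\,\frac{nR}{2\tau}\ge\eta^{42}\,\frac{R\sigma_1}{12\,\varepsilon}.$$

For the random-iterate statement, use the same hard problems with $\eta=1/(4K)$. Their distribution does not depend on $n$. Write $e_t=\mathbf E(y_t-\theta)^2$. The hypothesis gives $\sum_{t=1}^Te_t\le K$. Some $n\in(T/2,T]$ therefore has $e_n\le2K/T\le2K/n$, and also $\frac1n\sum_{t=1}^{n-1}te_t\le K$. So (2) holds with $2K$ in place of $K$. Since $n\ge\sigma^2/(4\varepsilon)$, both counting arguments apply unchanged. ∎

### B.5 Proof of Theorem 2

Write $e_t=\mathbf E\|w_t-w^*\|^2$, and let $r_t$ be the rounding error at step $t$. Clipping does not increase the coordinatewise distance to $w^*$ or to $w_{t-1}$. Hence

$$t^2e_t\le(t-1)^2e_{t-1}+\sigma^2+t^2\,\mathbf E\|r_t\|^2.$$

We show by induction that $t^2\mathbf E\|r_t\|^2\le\sigma^2$ for $t\le n$. This gives $e_t\le2\sigma^2/t$, as required. The hypotheses imply $\varepsilon t\le2\sigma^2$, $\delta\sqrt d\le c\sqrt\varepsilon$ and $\zeta\sqrt t\le2c$.

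The spacing at $u$ is at most $\delta+\zeta|u|$. For $t=1$ this gives $\mathbf E\|r_1\|^2\le\delta^2d+\zeta^2(R^2+\sigma^2)\le Cc\sigma^2$.

For $t\ge2$, put $v=(X_t-w_{t-1})/t$. Since $w_{t-1}$ is on the grid, the conditional variance of the rounding is at most

$$\delta\|v\|_1+\zeta\|w_{t-1}\|\,\|v\|+\zeta\|v\|^2.$$

By induction, $e_{t-1}\le\min\{2\sigma^2,4\sigma^2/t\}$. So $\mathbf E\|tv\|^2\le3\sigma^2$ and $\mathbf E\|tv\|_1\le\sigma_1+2\sigma\sqrt{d/t}$. It follows that

$$t^2\,\mathbf E\|r_t\|^2\le\delta t\Big(\sigma_1+2\sigma\sqrt{d/t}\Big)+2\zeta t\sigma\Big(R+\frac{2\sigma}{\sqrt t}\Big)+3\zeta\sigma^2\le Cc\,\sigma^2.$$

The bound $\|w^*\|\le R$ enters only in terms multiplied by $\zeta$, so the argument also covers $\mathcal Q_\infty$. Choosing $c$ small closes the induction.

For $\zeta>0$ we have $z_i=(\delta/\zeta)((1+\zeta)^i-1)$, so the grid has $O(\zeta^{-1}\log(1+\sigma_1/\sigma))$ points. For $\zeta=0$ it has $O(R/\delta)$ points. ∎

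### B.6 Proof of Theorem 4

Let $k=\lceil gq\rceil$.

*The schedule.* After the warm-up, at most $k$ coordinates of a block are active at once. Each coordinate has at most two inactive stretches in an epoch. Since $4/\eta\le\ell_i\le\eta t_i/4$, for $t\in(t_i,t_{i+1}]$ we have

$$\nu_{t,j}\ge(q-\eta/4)\,t_i\ge\Big(\frac1K+\frac\eta2\Big)t. \tag{10}$$

The resulting bound on $\nu_{t,j}$ also holds during the warm-up, where $\nu_{t,j}=t$.

*The number of states.* At scale $x$ we have $\|w_{t,G}\|\le2\sqrt g\,x$. The schedule determines which coordinates are fine. The lattice cells centered at the possible vectors are disjoint and lie in a ball of radius $3\sqrt g\,x$. Comparing volumes, the number of these vectors is at most

$$\Big(\frac{15}{\zeta_0}\Big)^g\Big(\frac{\zeta_0x}{h}\Big)^k\le\Big(\frac{15}{\zeta_0}\Big)^g\Big(\frac{\zeta_0}{\zeta_1}\Big)^k\min\Big\{1,\frac{\zeta_1x}{\delta}\Big\}.$$

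Since $\zeta_1R/\delta\le2\sigma_1/\sigma$, the last factor sums over all scales to at most $C\,2^D$. Also $1/\zeta_0\le2^{B_0+1}/\gamma$ and $\zeta_0/\zeta_1\le2^{B_1+1}$. This gives the stated bound on $b$.

*A martingale representation of the error.* Let $r_t=w_t-u_t$ be the rounding error, and define

$$V_t=\sum_{s\le t}s^2\,\mathbf E\|r_s\|^2.$$

Fix a coordinate $j$ and follow $Y=\nu_{t,j}(w_{t,j}-w_j^*)$, starting from zero. An active update adds $X_{t,j}-w_j^*$ to $Y$ and then projects onto an interval containing zero. Rounding adds $\nu_{t,j}r_{t,j}$. All these additions are martingale differences. Let $S$ be their running sum.

Projection does not increase $|Y|$, so $\mathbf EY^2\le\mathbf ES^2$. Summing over coordinates and using (10),

$$\mathbf E\|w_t-w^*\|^2\le\Big(K-\frac\eta2\Big)\frac{\sigma^2}{t}+\frac{K^2V_t}{t^2}. \tag{11}$$

We also need a maximal inequality. If $Y>0$, then since the last time $Y$ was nonpositive, every projection has moved it downward or left it fixed. The case $Y<0$ is symmetric. Hence $|Y|\le2\max|S|$ along every path, and Doob's inequality gives

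$$\mathbf E\max Y^2\le16\,\mathbf ES^2. \tag{12}$$

Both inequalities for $Y$ hold before and after rounding.

We now prove by induction that

$$V_t\le\eta^3\sigma^2t\qquad\text{for }t\le n. \tag{13}$$

Since $K\le1/(2\eta)$, (11) and (13) give $\mathbf E\|w_t-w^*\|^2\le K\sigma^2/t$, which is the required accuracy. Assume (13) at all times before $t$, and let $I=(t/2,t]$. We will use $\varepsilon\le R^2$ and $\varepsilon\le\sigma^2/(\eta t)$.

*The size of the scales.* The vectors $u_s$ for $s\le t$ involve rounding errors only up to time $t-1$. By (10), (12) and the induction hypothesis,

$$\sum_j\mathbf E\max_{s\in I}(u_{s,j}-w_j^*)^2\le\Big(\frac{2K}{t}\Big)^2\cdot16\,(t\sigma^2+V_{t-1})\le\frac{32\sigma^2}{\eta^2t}.$$

The choice of scale ensures that $x_{s,G}^2\le x_{\min}^2+4\|u_{s,G}\|^2/g$. Therefore

$$\Lambda:=\sum_Gg\,\mathbf E\max_{s\in I}x_{s,G}^2\le C\Big(R^2+\frac{\sigma^2}{\eta^2t}\Big),\qquad\text{and so}\qquad\zeta_0^2\Lambda\le\frac{C\gamma^2\sigma^2}{\eta^2t}.$$

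We split $\sum_{s\in I}\mathbf E\|r_s\|^2$ into three parts.

*Coarse rounding.* The coarse grids are nested. Within an inactive stretch, a coordinate can therefore change only at the first step, or when the scale exceeds all its earlier values in that stretch. Those scales increase geometrically. The conditional variances over the part of the stretch in $I$ thus sum to at most $\frac13\zeta_0^2\max_{s\in I}x_{s,G}^2$.

The window $I$ meets $O(1/\eta)$ epochs and $O(\eta^{-2})$ warm-up steps. So coarse rounding contributes at most

$$C\eta^{-2}\zeta_0^2\Lambda\le\frac{C\gamma^2\sigma^2}{\eta^4t}.$$

*Fine rounding with $h=\zeta_1x$.* We have $\zeta_1^2\le4\zeta_0^2\varepsilon/\sigma^2\le4\zeta_0^2/(\eta t)$. So these steps contribute at most

$$\frac{t\,\zeta_1^2\Lambda}{4}\le\frac{C\gamma^2\sigma^2}{\eta^3t}.$$

*Fine rounding with $h=\delta$.* The previous value $w_{s-1,j}$ is a multiple of $\delta$. The conditional variance is therefore at most $\delta|X_{s,j}-w_{s-1,j}|/\nu_{s,j}$. Here $\nu_{s,j}\ge\eta t$ and $s-1\ge t/4$. By (11) and the induction hypothesis,

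$$\mathbf E\|X_s-w_{s-1}\|_1\le\sigma_1+\sigma\sqrt{\frac{2d}{\eta t}}.$$

Since $\delta\sigma_1\le\gamma\varepsilon$ and $\delta\sqrt d\le\gamma\sqrt\varepsilon$, these steps contribute at most

$$\frac\delta\eta\Big(\sigma_1+\sigma\sqrt{\frac{2d}{\eta t}}\Big)\le\frac{C\gamma\sigma^2}{\eta^2t}.$$

Adding the three parts,

$$V_t\le V_{\lfloor t/2\rfloor}+t^2\sum_{s\in I}\mathbf E\|r_s\|^2\le\frac{\eta^3\sigma^2t}{2}+C\gamma\eta^{-4}\sigma^2t.$$

With $\gamma=c\eta^7$ and $c$ small enough, this proves (13) and completes the proof. ∎
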